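# A short proof of the strong consistency of an entropy-based estimator for extremes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note deals with the non-parametric divergence estimator that Naveau, Guillou and Rietsch (2014) introduced to compare the excesses of two samples. Their main theorem states that it converges almost surely. We give a short proof based on one inequality: for large samples, the modified empirical tail used by the estimator is everywhere at least one eighth of the cube of the true tail. The ordinary strong law of large numbers then gives the result. As in the original theorem, each sample is independent and identically distributed, and the threshold is fixed below both upper endpoints. The second moment conditions on the log-tails are weakened to first moment conditions, and neither auxiliary sequences nor comparable sample sizes are needed.

## 1. Introduction

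Deciding whether recent temperature extremes differ from older ones amounts to comparing two distributions above a high threshold. To do so without fitting a parametric model, Naveau et al. (2014) approximated the Kullback-Leibler divergence between excesses by a functional of the two tails, and estimated this functional by plugging in empirical tails. Their Theorem 1 establishes the strong consistency of the estimator. A multivariate test in the same spirit, built on a different statistic, has recently been studied by Engelke et al. (2026).

The estimator averages the logarithm of the empirical tail of one sample over the points of the other. It is thus related to the linear placement statistics of Orban and Wolfe (1982) and to Fisher's combination of conformal p-values. The behaviour of those statistics under the null hypothesis is treated in Kim et al. (2011) and Bates et al. (2023), respectively. Here the two distributions may differ, and the difficulty is that the logarithm is unbounded precisely where the empirical tail is least reliable.

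The only proof of the consistency theorem that we know of is the original one. It splits the error into six terms and sets aside the largest observations by means of two auxiliary sequences. Besides the strong law of large numbers, it calls on three tools: a strong law for triangular arrays (Chow and Teicher, 1978), a binomial bound to locate an intermediate order statistic (Giné and Zinn, 1984), and a limit theorem for the ratio of the empirical to the true distribution function (Wellner, 1978).

Our aim is to replace this analysis by a domination argument. Naveau et al. (2014) raise the empirical tail of $m$ observations to at least $1/(m+1)$, and they use this floor to bound the contribution of each large observation by a quantity of order $\log m$. We use the floor differently. Its cube root eventually exceeds the uniform error of the empirical tail, and this yields a bound *that does not depend on $m$*. The large observations then no longer have to be ordered or counted.

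The general strategy is classical. Truncation is a standard device in strong laws for functions of order statistics (e.g., van Zwet, 1980), and so are almost sure bounds on an empirical distribution function by powers of the true one (Wellner, 1977). Our contribution is to observe that a crude bound of this type takes one line here and suffices for the whole theorem.

Section 2 recalls the quantity to be estimated. The inequality and the theorem are stated in Section 3, and two by-products in Section 4. Section 5 comments on the scope of the argument. The Appendix contains the proofs, which use no result of Naveau et al. (2014).

## 2. Divergence between excesses

Let $X$ and $Y$ be real random variables with distribution functions $F$ and $G$, and tails $\bar F=1-F$ and $\bar G=1-G$.

**ASSUMPTION 1.** *Throughout, $X_1,X_2,\dots$ are independent copies of $X$, and $Y_1,Y_2,\dots$ are independent copies of $Y$, all defined on one probability space. The threshold $u$ is fixed and satisfies $\bar F(u)>0$ and $\bar G(u)>0$.*

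**DEFINITION 1** (Naveau et al., 2014). *Set*

$$
L(f_u;g_u)=1+\mathbb E\left\{\log\frac{\bar G(X)}{\bar G(u)}\,\middle|\,X>u\right\}\in[-\infty,1].
$$

*Define $L(g_u;f_u)$ by exchanging the roles of $X$ and $Y$, and put*

$$
K(f_u;g_u)=-L(f_u;g_u)-L(g_u;f_u).
$$

The symbols $f_u$ and $g_u$ refer to the densities of the excesses. We keep them for ease of comparison, although no density is needed below.

It is convenient to work with the function $\Lambda=-\log\bar G$, which takes its values in $[0,\infty]$. Write $x\vee u=\max(x,u)$. Since $\Lambda(X\vee u)-\Lambda(u)$ vanishes when $X\le u$, we have

$$
L(f_u;g_u)=1-\frac{\mathbb E\,\Lambda(X\vee u)-\Lambda(u)}{\bar F(u)}. \tag{1}
$$

## 3. Consistency of the estimator

Denote by $\bar F_n$ and $\bar G_m$ the empirical tails of $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$. For instance, $\bar G_m(t)=m^{-1}\sum_{j=1}^m\mathbf 1_{\{Y_j>t\}}$. The modified empirical tail and its negative logarithm are

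$$
\widetilde G_m=\frac{m\bar G_m+1}{m+1}\qquad\text{and}\qquad \Lambda_m=-\log\widetilde G_m .
$$

With this notation, the estimator in Equation (4) of Naveau et al. (2014) is the empirical version of (1),

$$
\hat L(f_u;g_u)=1-\frac{n^{-1}\sum_{i=1}^n\Lambda_m(X_i\vee u)-\Lambda_m(u)}{\bar F_n(u)}, \tag{2}
$$

where $0/0=0$. Exchanging the samples defines $\hat L(g_u;f_u)$, and $\hat K(f_u;g_u)=-\hat L(f_u;g_u)-\hat L(g_u;f_u)$.

The following proposition contains all that we need to know about the second sample.

**PROPOSITION 1.** *Under Assumption 1, the two statements below hold with probability one.*

*(i) For all sufficiently large $m$, we have $\widetilde G_m\ge\bar G^{\,3}/8$ on the whole real line, and hence $0\le\Lambda_m\le3\Lambda+3$.*

*(ii) For every finite $M>0$, $\Lambda_m$ converges to $\Lambda$ uniformly on $\{t:\Lambda(t)\le M\}$.*

Part (ii) takes care of the moderate observations and part (i) dominates the others. This leads to the consistency theorem, in which $n$ and $m$ may tend to infinity at unrelated speeds.

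**THEOREM 1.** *Suppose that Assumption 1 holds and that*

$$
\mathbb E\,\bigl|\log\bar G(X\vee u)\bigr|<\infty. \tag{3}
$$

*Then, as $\min(n,m)\to\infty$,*

$$
\hat L(f_u;g_u)-L(f_u;g_u)\longrightarrow0\quad\text{a.s.}
$$

*If, in addition, $\mathbb E\,|\log\bar F(Y\vee u)|<\infty$, then*

$$
\hat K(f_u;g_u)-K(f_u;g_u)\longrightarrow0\quad\text{a.s.}
$$

This statement contains Theorem 1 of Naveau et al. (2014). There, $u$ lies below the common upper endpoint of $F$ and $G$, so both tails are positive at $u$. The variables $\log\{\bar G(X\vee u)/\bar G(u)\}$ and $\log\{\bar F(Y\vee u)/\bar F(u)\}$ are assumed to be square integrable, which implies our two moment conditions. The remaining hypotheses of that theorem are not used: continuity of $F$ and $G$, independence between the two samples, convergence of $n/m$ in $(0,\infty)$, and existence of the auxiliary sequences $k_n$ and $\ell_m$.

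As an example, take $\bar F(x)=x^{-2}$ for $x\ge1$, $\bar G(x)=e^{-x}$ for $x\ge0$, and $u\ge1$. Both $X\vee u$ and $\log(Y\vee u)$ are integrable, so Theorem 1 applies. The original second moment condition fails because $\mathbb E(X^2)=\infty$.

## 4. Applications

The same approach answers two further questions. Neither result is needed for Theorem 1.

### 4.1. Infinite divergence

By (1), condition (3) says exactly that $L(f_u;g_u)$ is finite. When it fails, the estimator still has the correct limit.

**PROPOSITION 2.** *Suppose that Assumption 1 holds and that (3) does not. Then, almost surely, $\hat L(f_u;g_u)\to-\infty$ and $\hat K(f_u;g_u)\to+\infty$ as $\min(n,m)\to\infty$.*

Hence the moment conditions of Theorem 1 are necessary for convergence to finite limits.

### 4.2. Estimated thresholds

In practice, the threshold is usually computed from the data.

**PROPOSITION 3.** *Suppose that Assumption 1 holds and that $F$ and $G$ are continuous at $u$. Let $\hat u=\hat u_{n,m}$ be random thresholds such that $\hat u\to u$ a.s. as $\min(n,m)\to\infty$. Then each conclusion of Theorem 1 remains valid, under the same moment conditions, when the estimator is computed at $\hat u$ instead of $u$.*

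For their temperature data, Naveau et al. (2014) average the two empirical 95% quantiles. Proposition 3 covers this rule when $F$ and $G$ are continuous, share their upper endpoint, have unique 95% quantiles and satisfy the moment conditions.

## 5. Discussions

The proof of Theorem 1 treats the two samples separately. In inequality (5) below, one term involves only the $Y_j$'s and the other only the $X_i$'s. This is why neither the ratio $n/m$ nor the dependence between the samples plays any role. The exponent 3 has no special meaning either. A uniform error of at most $(m+1)^{-\gamma}$ for $\bar G_m$, with $0<\gamma\le1$, would give $\Lambda_m\le(\Lambda+\log2)/\gamma$ in the same way.

Like the original theorem, our results provide no rate of convergence, and they do not cover thresholds that tend to the upper endpoint with the sample sizes.

## Appendix

Apart from the strong law of large numbers and elementary measure theory, we use only the inequality of Dvoretzky et al. (1956), quoted here with the constant of Massart (1990). For any distribution function $G$, any $m\ge1$ and any $\varepsilon>0$,

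$$
\mathbb P\Bigl(\sup_t|\bar G_m(t)-\bar G(t)|>\varepsilon\Bigr)\le2e^{-2m\varepsilon^2}.
$$

### Proof of Proposition 1

For $\varepsilon=(m+1)^{-1/3}$, these bounds are summable in $m$. By the Borel-Cantelli lemma, almost surely,

$$
\sup_t|\bar G_m(t)-\bar G(t)|\le(m+1)^{-1/3}\quad\text{for all large }m. \tag{4}
$$

By construction, $\bar G_m\le\widetilde G_m$ and $(m+1)^{-1}\le\widetilde G_m\le1$. For large $m$, it follows that

$$
\bar G\;\le\;\bar G_m+(m+1)^{-1/3}\;\le\;\widetilde G_m+\widetilde G_m^{\,1/3}\;\le\;2\,\widetilde G_m^{\,1/3}.
$$

Cubing and taking logarithms gives (i), since $\log8<3$.

As $|\widetilde G_m-\bar G_m|\le(m+1)^{-1}$, (4) also shows that $\widetilde G_m\to\bar G$ uniformly. Hence $\widetilde G_m/\bar G\to1$ uniformly on $\{\bar G\ge e^{-M}\}$, which gives (ii). $\square$

### Proof of Theorem 1

Put $Z_i=X_i\vee u$. By (3), the variables $\Lambda(Z_i)$ are integrable, and in particular almost surely finite. For large $m$, Proposition 1(i) gives $|\Lambda_m-\Lambda|\le2\Lambda+3$. Therefore, for all positive integers $n$ and $M$,

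$$
\frac1n\sum_{i=1}^n|\Lambda_m(Z_i)-\Lambda(Z_i)|
\;\le\;\sup_{\{\Lambda\le M\}}|\Lambda_m-\Lambda|
\;+\;\frac1n\sum_{i=1}^n\{2\Lambda(Z_i)+3\}\,\mathbf 1_{\{\Lambda(Z_i)>M\}}. \tag{5}
$$

The first term on the right tends to zero as $m\to\infty$, by Proposition 1(ii). By the strong law, the second tends as $n\to\infty$ to

$$
\mathbb E\bigl[\{2\Lambda(Z_1)+3\}\,\mathbf 1_{\{\Lambda(Z_1)>M\}}\bigr].
$$

Both limits hold almost surely for all integers $M$ at once, and this expectation tends to zero as $M\to\infty$ by (3). The left-hand side of (5) thus tends to zero almost surely as $\min(n,m)\to\infty$. Together with the strong law for the $\Lambda(Z_i)$'s, this yields

$$
\frac1n\sum_{i=1}^n\Lambda_m(Z_i)\longrightarrow\mathbb E\,\Lambda(X\vee u)\quad\text{a.s.}
$$

Moreover, almost surely, $\Lambda_m(u)\to\Lambda(u)<\infty$ by Proposition 1(ii), and $\bar F_n(u)\to\bar F(u)>0$ by the strong law. Hence (2) converges almost surely to (1). Exchanging the two samples and adding the two limits gives the statement about $\hat K(f_u;g_u)$. $\square$

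### Proof of Proposition 2

Fix a positive integer $M$. The map $x\mapsto-\log(x\vee e^{-M})$ is uniformly continuous on $[0,1]$, and $\widetilde G_m\to\bar G$ uniformly, almost surely. Consequently, $\min(\Lambda_m,M)\to\min(\Lambda,M)$ uniformly, and the strong law gives

$$
\liminf_{\min(n,m)\to\infty}\ \frac1n\sum_{i=1}^n\Lambda_m(X_i\vee u)\;\ge\;\mathbb E\min\{\Lambda(X\vee u),M\}\quad\text{a.s.}
$$

Since (3) fails, the right-hand side increases to infinity with $M$. We still have $\Lambda_m(u)\to\Lambda(u)<\infty$ and $\bar F_n(u)\to\bar F(u)>0$, so (2) tends to $-\infty$. Finally, $\hat L(g_u;f_u)\le1$ because the modified empirical tails are non-increasing. Thus $\hat K(f_u;g_u)\to+\infty$. $\square$

### Proof of Proposition 3

By (4) and its analogue for the first sample, $\widetilde G_m\to\bar G$ and $\bar F_n\to\bar F$ uniformly, almost surely. Both limits are continuous and positive at $u$. Hence $\Lambda_m(\hat u)\to\Lambda(u)$ and $\bar F_n(\hat u)\to\bar F(u)$ almost surely. As $\Lambda_m$ is non-decreasing,

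$$
\max_{i\le n}\,|\Lambda_m(X_i\vee\hat u)-\Lambda_m(X_i\vee u)|\le|\Lambda_m(\hat u)-\Lambda_m(u)|\longrightarrow0\quad\text{a.s.}
$$

Replacing $u$ by $\hat u$ in (2) therefore changes the limit of neither the numerator nor the denominator. The same argument applies with the samples exchanged. $\square$
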